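# Conformal Electric Vertex Splitting: How Small the Subgraphs of a Sparse Positive Definite System Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

The Directed Transmission Method (DTM) asks for a symmetric positive definite (SPD) matrix to be split into non-negative definite subgraphs. We study how large these subgraphs must be, given the sparsity graph and the condition number κ. Subgraphs may overlap and may contain fill edges that cancel.

For a subgraph-closed class of graphs, we prove that size poly(κ, log n) always suffices if and only if the class has separators of size O(n^{1−δ}) for some δ > 0. For every single graph, we bound the worst-case size from both sides by one treewidth profile. Up to polylogarithmic factors, the lower bound is the profile at √κ and the upper bound is the profile at κ. This lower bound uses O(log n) unknowns per vertex.

On d-dimensional grids of side at least √κ, the worst-case size is κ^{(d−1)/2} up to powers of log κ. Here the lower bound needs one unknown per vertex for d ≥ 3, and two for d = 2.

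## 1. Introduction

Wei and Yang proposed DTM to solve a sparse SPD system **Ax = b** without synchronization [1]. The graph of the system is torn into subgraphs by Electric Vertex Splitting (EVS), and the subgraphs are joined by transmission lines. Their convergence theory needs every subgraph to be symmetric non-negative definite (SNND). Such a splitting is called *conformal*.

The goal of [1] is a method for all SPD systems, so everything depends on the existence of conformal splittings with small subgraphs. The companion report [2, Theorem 4.2] asserts existence for any chosen boundary and leaves the construction open. Example 3.1 shows that a prescribed partition may admit no conformal splitting. We therefore ask how small the subgraphs can be when the partition is free. The same kind of splitting is used in Robin–Schwarz methods [3], algebraic multilevel preconditioners [4] and sparse semidefinite programming [5].

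For scalar matrices, the smallest possible size is the *factor width* of Boman, Chen, Parekh and Toledo [6]. Chordal decomposition bounds it by the treewidth plus one [7, 8, 9]. That bound ignores conditioning and grows like n^{1−1/d} on a mesh. Lower bounds have been obtained for dense matrices [10] and from graphs without short cycles [11]. We know of no earlier result that bounds the size from both sides on an arbitrary given graph.

We prove three such results: a two-sided bound for every graph (Theorem 5.1), an exact description of the classes that allow polynomial size (Theorem 5.2), and the sharp exponent for meshes (Theorem 5.3). The first two need no bound on the degrees.

Several tools are borrowed:

- Smooth cutting is the IMS localization formula [12], combined with Baker's layering [13].
- Random deletion down to small treewidth, and separators with a cheap part and a small part, are due to Dvořák [14].
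- The duality of cuts and routings follows [15, 16], and the embedding of graphs along a routing follows [17].
- Restricted isometries were used for dense matrices in [10]. Our random-sign estimate is modelled on Krahmer and Ward [18].

Section 2 defines the profile of an electric graph. Section 3 gives the basic splitting operations, and Section 4 the splitting algorithm. Section 5 states the main theorems, which are proved in the Appendix. Section 6 returns to the convergence of DTM, and Section 7 concludes.

## 2. Electric Graph

Let G = (V, E) have n ≥ 4 vertices. A *matrix on G* is a real symmetric block matrix A = (A_{uv}) with A_{uv} = 0 whenever u ≠ v are not adjacent. A vertex may carry any finite number of unknowns. The matrix is *scalar* if every vertex carries one. We write log for the logarithm to base 2.

For a graph H, let |H| be its number of vertices and t(H) its treewidth plus one. For ℓ ≥ 1, the *profile* of G is

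(2.1) $$S(G,\ell)=\max\{\,t(H): H\subseteq G,\ 0<|H|\le \ell\, t(H)\,\}.$$

For ℓ < 1 we put S(G, ℓ) = 1. Thus a subgraph counts only if its treewidth is about 1/ℓ of its size or more.

**Example 2.1:** A forest has S ≤ 2. A large d-dimensional grid has S of order ℓ^{d−1}, attained by boxes of side about ℓ. An expander has S of order n already for constant ℓ.

We use the following known facts.

**(F1)** [19] Suppose that for every nonempty W ⊆ V(H), one can delete at most s vertices so that each component contains at most 0.997|W| vertices of W. Then t(H) ≤ C₀s, with C₀ absolute.

**(F2)** [16] Every metric ρ on at most n points has q = O(log² n) nonempty subsets R_i such that ρ(u,v) ≤ O(log n) · max_i |ρ(u,R_i) − ρ(v,R_i)| for all u, v.

**(F3)** [20] For positive integers ℓ and h, an n-vertex graph has one of the following:

- a K_h minor whose branch sets have radius O(ℓ log n);
- a set of O(n/ℓ + ℓh² log n) vertices whose deletion leaves components of size at most 2n/3.

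## 3. Conformal Electric Vertex Splitting

A *conformal splitting* of A is a finite sum

(3.1) $$A=\sum_j A_j,\qquad A_j\succeq 0,\qquad A_j \text{ vanishes outside } U_j\times U_j,\quad U_j\subseteq V.$$

A vertex lying in several sets U_j is torn into copies, as in multilevel EVS. Unlike [1], we allow a subgraph to contain edges outside G. Their weights then cancel in the sum.

The *width* of the splitting is max_j |U_j|. Let w(A) be the least width. Let w(G, κ) be the largest w(A) among SPD matrices on G with condition number at most κ.

**Example 3.1:** Take an 8-cycle with vertex weights 1.9, seven edge weights −1 and one edge weight +1. The least eigenvalue is 1.9 − 2cos(π/8) > 0. Tear every second vertex, which gives four paths. Test each path on a ±1 vector that makes both of its edge terms negative. However the vertex weights are divided, the four values add up to 8 · 1.9 − 16 < 0. So some subgraph is not SNND.

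Our splittings are built from four operations. The first is chordal decomposition [7, 8].

**Lemma 3.1** (Elimination): An SNND matrix on H has w(A) ≤ t(H).

**Proof:** The matrix A_{·v}A_{vv}^{+}A_{v·} is SNND and supported on v and its neighbors. Subtracting it leaves an SNND matrix with zero block row v. Repeat along a perfect elimination order of an optimal chordal completion. ∎

**Lemma 3.2** (Sharing): Let A be SPD, and let B be its principal submatrix on V∖Y. Then w(A) ≤ |Y| + w(B).

**Proof:** Completing the square writes the quadratic form of A as (x + My)ᵀB(x + My) + yᵀΣy. Here y holds the unknowns of Y, and Σ ⪰ 0. Insert a splitting of B. A term supported on U becomes a term supported on U ∪ Y. ∎

**Lemma 3.3** (Averaging): Let A be SPD on G with condition number at most κ. Let D be a random vertex set with Pr(v ∈ D) ≤ 1/(6κ) for all v, and suppose that t(G − D) ≤ k always holds. Then w(A) ≤ k.

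**Proof:** Let J be the coordinate projection onto the unknowns of D, and put ε = 1/(6κ). On symmetric matrices define

$$\Psi(M)=\mathbb E\,[JM+MJ-JMJ].$$

This map multiplies each block by a number, so it preserves matrices on G. Since 0 ⪯ 𝔼J ⪯ εI and ±JMJ ⪯ ‖M‖J, we have ‖Ψ(M)‖ ≤ 3ε‖M‖.

Put Ã = Σ_{i≥0} Ψ^i(A). Then ‖Ã − A‖ ≤ ‖A‖/κ, so Ã ⪰ 0. Moreover,

(3.2) $$A=\tilde A-\Psi(\tilde A)=\mathbb E\,[(I-J)\tilde A(I-J)].$$

Apply Lemma 3.1 to each term of this finite average. ∎

**Lemma 3.4** (Smooth cutting): Let g: V → ℤ change by at most 1 along each edge, and let r ≥ 3 be an integer. Call the preimage of r − 1 consecutive integers a *slab*. For every A on G there is Ã on G with ‖Ã − A‖ ≤ 10‖A‖/r² and

(3.3) $$A=\sum_j \chi_j\tilde A\chi_j ,$$

where each χ_j is diagonal and supported on a slab.

**Proof:** Let χ_j(v) = (2/r)^{1/2} sin(π(g(v) − j)/r) if 0 < g(v) − j < r, and 0 otherwise. The sum Σ_j χ_j(u)χ_j(v) equals 1 if g(u) = g(v). It equals cos(π/r) if |g(u) − g(v)| = 1.

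Let A′ consist of the blocks of A with g(u) ≠ g(v). Then Ã = A + (1/cos(π/r) − 1)A′ satisfies (3.3). With σ = diag((−1)^g) we have A′ = (A − σAσ)/2, so ‖A′‖ ≤ ‖A‖. Finally, 1/cos(π/r) − 1 ≤ π²/r². ∎

Thus it suffices to split the principal submatrices of Ã on slabs. This step can be repeated T times, with further principal submatrices taken in between, provided that A is SPD with condition number at most κ and

(3.4) $$r^2\ge 40\,T\kappa .$$

Indeed, by induction all norms stay below 2‖A‖, and the perturbations add up to at most 20T‖A‖/r² ≤ λ_min(A)/2. So all the matrices remain SPD.

## 4. The Splitting Algorithm

An *(ℓ, k)-routing* on a nonempty vertex set W assigns a random Q_{uv} to each pair (u,v) ∈ W². This is either empty or a u–v path with at most ℓ vertices. For independent uniform u, v ∈ W we require

$$\Pr(Q_{uv}=\emptyset)\le 1/100,\qquad \Pr(z\in Q_{uv})\le 1/k\quad\text{for every vertex } z.$$

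**Lemma 4.1** (Route or cut): There are B = O(log n) and q = O(log² n) with the following property. Let H be connected with |H| ≤ n, and suppose that H has no (ℓ, k)-routing on W. Then there are numbers y_z ≥ 0 with sum k, and real functions f₁, …, f_q on V(H), such that with x_z = B(1/ℓ + y_z):

1. |f_i(u) − f_i(v)| ≤ x_u + x_v for every edge uv and every i.
2. If x_z ≤ 1 on a set U and every f_i varies by at most 1 on U, then |U ∩ W| ≤ 0.997|W|.

**Proof:** Consider a zero-sum game. One player chooses random Q_{uv} with no length limit. The other chooses y ≥ 0 with sum k. An empty Q costs 1, and a path costs Σ_{z∈Q}(1/ℓ + y_z).

If the value is at most 1/100, some strategy satisfies

$$\Pr(Q=\emptyset)+\mathbb E|Q|/\ell+k\Pr(z\in Q)\le 1/100\quad\text{for all } z.$$

Discarding paths with more than ℓ vertices then gives a routing, by Markov's inequality. So the value exceeds 1/100. By the minimax theorem, some y has 𝔼 min(1, c(u,v)) > 1/100, where c(u,v) is the least cost of a u–v path.

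Give each edge uv the length 2/ℓ + y_u + y_v, and let ρ be the resulting metric. Then c(u,v) ≤ ρ(u,v) for u ≠ v. Put f_i = Bρ(·, R_i), with R_i from (F2). Statement 1 follows.

Take B ≥ 400 to be 400 times the factor in (F2). Then c(u,v) ≤ 1/400 for all u, v ∈ U, including u = v. If |U ∩ W| = α|W|, we get 1/100 < 1/400 + 1 − α². Hence α < 0.997. ∎

The lemma yields a *random cut* X. Choose uniform shifts s_i ∈ [0,1), and put z in X if some interval [f_i(z) − x_z, f_i(z) + x_z] meets s_i + ℤ. With P₀ = 2qB,

(4.1) $$\Pr(z\in X)\le P_0(1/\ell+y_z).$$

The intervals of adjacent vertices intersect. So every component of H − X satisfies the hypothesis of statement 2.

We next show what a routing provides. A *model* of a graph Γ in H is a family of connected subgraphs T_a, one for each vertex a of Γ. Whenever ab is an edge of Γ, the subgraphs T_a and T_b must *touch*, that is, share a vertex or be joined by an edge. The *size* of the model is max |T_a|, and its *degree* is the largest degree in any T_a. Its *load* is the largest number of T_a through one vertex.

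**Lemma 4.2** (Embedding): Let H have at most n vertices and an (ℓ, k)-routing. Let Γ have at most k vertices, with degrees between 1 and 4. Then Γ has a model in H of size at most 8ℓ, degree at most 8 and load O(log n).

**Proof:** Call u ∈ W *good* if Pr(Q_{uv} = ∅) ≤ 1/10 for uniform v. At least 90% of W is good.

To join good vertices u and u′, draw a uniform v and then Q_{uv} and Q_{u′v}. Condition on both being nonempty, which has probability at least 0.8. Their union contains a u–u′ path with at most 2ℓ vertices. For independent uniform good u and u′, this path meets a given vertex with probability at most 2/(0.9 · 0.8k) ≤ 3/k.

Place the vertices of Γ at independent uniform good vertices, and join adjacent ones in this way. Divide the edges of Γ into seven matchings. Within a matching, the at most k/2 paths are independent. So j of them meet a given vertex with probability at most (3/2)^j/j!. A union bound gives an outcome with O(log n) paths through every vertex. Let T_a be the union of the paths at a. ∎

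**Lemma 4.3:** There is an absolute constant C₁ such that no subgraph of G has an (ℓ, k)-routing with

(4.2) $$k=2C_1\log n\cdot S(G,\,C_1\ell\log n).$$

**Proof:** Suppose that an (ℓ, k)-routing exists with k ≥ 4. Embed a cubic expander Γ with at most k vertices and t(Γ) ≥ ck. Let b = O(log n) be the load, and let H′ be induced by the union of the T_a. Then |H′| ≤ 8ℓk.

In a tree decomposition of H′, replace each vertex z by all a with z ∈ T_a. This gives a tree decomposition of Γ, so t(H′) ≥ ck/b. Hence S(G, 8bℓ/c) ≥ ck/b, which contradicts (4.2) for large C₁. ∎

Table 1 gives the algorithm. Its recursion has depth at most h = O(log n), since each step multiplies the component sizes by at most 0.997.

**Table 1. Conformal splitting of A**

Set ℓ = 12hP₀κ and take k from (4.2). Start with D = ∅. For each component H of G:

1. Apply Lemma 4.1 with W = V(H), and draw the random cut X.
2. Mark each z ∈ X with probability 1/(1 + ℓy_z). Let Y be the unmarked part of X.
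3. If |Y| > 2P₀k, redraw X and the marks.
4. Add the marked vertices to D, and recurse on the components of H − X.

Finally, split A by (3.2) and Lemma 3.1, using the distribution of D.

## 5. Splitting Theory

**Theorem 5.1** (Every graph): There is an absolute constant C such that, with P = (log n)^C, every graph G with n ≥ 4 vertices and every κ ≥ 1 satisfy

(5.1) $$\frac{S(G,\sqrt\kappa/P)}{P}\ \le\ w(G,\kappa)\ \le\ P\cdot\min\Big\{S(G,P\kappa),\ \sqrt\kappa\;S(G,P\sqrt\kappa)\Big\}.$$

The lower bound holds already for matrices with O(log n) unknowns per vertex.

In particular, t(G)/P ≤ w(G, κ) ≤ t(G) once κ ≥ (Pn/t(G))². For such κ, chordal decomposition is nearly optimal in the worst case on every graph.

**Theorem 5.2** (Every class): For a class of graphs closed under subgraphs, the following are equivalent.

1. There is C such that every scalar SPD matrix with condition number κ, on a graph of the class with n ≥ 4 vertices, has w(A) ≤ (κ log n)^C.
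2. There is δ > 0 such that every n-vertex graph of the class has O(n^{1−δ}) vertices whose deletion leaves components of size at most 2n/3.

**Theorem 5.3** (Meshes): Every planar graph has w(G, κ) ≤ 22√κ.

Let d ≥ 2 and κ ≥ 4, and let G be a d-dimensional cubic grid of side at least √κ. Then, for a constant C_d,

(5.2) $$\kappa^{(d-1)/2}/(\log\kappa)^{C_d}\ \le\ w(G,\kappa)\ \le\ C_d\,\kappa^{(d-1)/2}.$$

The upper bound is attained by subgraphs lying in boxes of side O_d(√κ). The lower bound holds for scalar matrices if d ≥ 3, and with at most two unknowns per vertex if d = 2.

## 6. Convergence Theory

The proof in [1] treats two SPD subgraphs. For completeness we cover our multilevel splittings, by standard passivity and difference-equation arguments [21].

Given (3.1), divide **b** among the subgraphs, and join the copies of each unknown by a tree of line pairs. A line pair with ports p, p′ and impedance Z imposes

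$$u_p(t)+Z\omega_p(t)=u_{p'}(t-\tau_p)-Z\omega_{p'}(t-\tau_p),$$

together with the same equation with p and p′ exchanged. Here u_p is the potential at the port and ω_p is the inflow current.

**Theorem 6.1** (Convergence): Every SPD system on G with condition number at most κ has a splitting of width at most w(G, 2κ) on which DTM converges exponentially to the solution. This holds for all positive impedances, all positive constant delays and all bounded initial histories.

**Proof:** Split A − (λ_min/2)I, and share (λ_min/2)I equally among the copies. All subgraphs are now SPD. At the solution, the currents required by the copies of an unknown add up to zero, so its tree can carry them. Subtract this steady state.

Put a_p = (u_p + Zω_p)/√Z and o_p = (u_p − Zω_p)/√Z. The local solves determine u and o linearly from a, and

$$\|a\|^2-\|o\|^2=4\sum_j u_j^*A_ju_j .$$

Define the contraction K by (Ka)_p = o_{p′}. The iteration reads a_p(t) = (Ka(t − τ_p))_p.

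Suppose that a = diag(z)Ka with all |z_p| = 1. Then u = 0. So the currents at each copy add up to zero, and |ω_p| = |ω_{p′}|. Removing leaves from each tree gives ω = 0, and hence a = 0. Thus diag(z)K has spectral radius below 1 on the whole torus. By compactness, ‖(diag(z)K)^m‖ ≤ Cθ^m uniformly, with θ < 1.

For t ≥ m · max τ_p, iteration gives a(t) = Σ_ν C_ν a(t − ν·τ). Here C_ν is the coefficient of z^ν in (diag(z)K)^m. There are polynomially many coefficients in m, each of norm at most Cθ^m. For large m their norms add up to at most 1/2, which gives exponential decay. ∎

## 7. Conclusions

Separators and the condition number together govern conformal splitting. On planar graphs and fixed-dimensional grids, the size of the subgraphs can be bounded in terms of κ alone. On a subgraph-closed class without separators of size O(n^{1−δ}), no bound polynomial in κ and log n is possible.

Two questions remain. We do not know whether S(G, Pκ) in (5.1) can always be replaced by S(G, P√κ), as it can for grids. Also, we have minimized the size of the subgraphs but not their number, which matters for the total cost of DTM.

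## Appendix. Proofs of the Splitting Theorems

We first build a sparse matrix that resists splitting. We then wire it into a given graph.

**Lemma A.1:** For every sufficiently large k there is a scalar SPD matrix A₀ of order at most k such that:

- its graph has degrees between 1 and 4;
- its condition number is O(log² k);
- w(A₀) ≥ ck/log⁸ k, with c > 0 absolute.

**Proof:** Take the largest N = 2^L with N(L+1) ≤ k. Write the orthogonal Walsh–Hadamard matrix as F = F_L ⋯ F₁. Each F_i is orthogonal and has two nonzero entries in each row and column.

*Step 1: a frame.* We use the Rudelson–Vershynin theorem [22]. Sample M rows of F independently and uniformly, and scale them by √(N/M). With probability 1 − o(1), every set of at most s′ = ⌊c′M/ln⁴N⌋ columns of the result has squared operator norm at most 3/2.

Take M = ⌊10⁻⁵N/ln N⌋. The expected number of repeated rows is at most M²/(2N). So some sample has this property and a set Ω of at least M/2 distinct indices.

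Put p = |Ω|/N, and let v_a ∈ ℝ^Ω be row a of F restricted to Ω. Since F is symmetric,

(A.1) $$\|v_a\|^2=p,\qquad \sum_a v_av_a^T=I,\qquad \sum_{a\in T}\langle v_a,x\rangle^2\le 3p\|x\|^2\quad(|T|\le s').$$

Regard x ∈ ℝ^Ω as padded with zeros, and define Jx = (x, F₁x, F₂F₁x, …, Fx). The matrix J has m ≤ k rows, each a vector in ℝ^Ω. Put s = ⌊ps′/ln(9m)⌋. Then s ≥ ck/log⁸k.

*Step 2: random signs.* Let R = Σ_a ε_a v_a v_aᵀ with independent uniform signs ε_a. We claim that with probability 1 − o(1):

- (i) ‖R‖ ≤ 1/100;
- (ii) tr R² ≥ p|Ω|/2;
- (iii) |xᵀRx| ≤ 12p‖x‖² whenever x lies in the span of s rows of J.

For (i), note that Σ_a (v_a v_aᵀ)² = pI. The matrix Rademacher inequality [23] gives Pr(‖R‖ ≥ u) ≤ 2N exp(−u²/(2p)). At u = 1/100 this is at most 2N⁻⁴.

For (ii), write tr R² = Σ_{a,b} ε_a ε_b ⟨v_a,v_b⟩². Its mean is p|Ω|, and its variance is at most 2Σ⟨v_a,v_b⟩⁴ ≤ 2p²|Ω|. Chebyshev's inequality applies.

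For (iii), fix a unit vector x. The numbers ⟨v_a,x⟩² add up to 1. By (A.1), the s′ largest add up to at most 3p. The others are therefore at most 3p/s′ each, and their squares add up to at most 3p/s′. Hoeffding's inequality gives

$$\Pr(|x^TRx|>6p)\le 2e^{-3ps'/2}.$$

The unit sphere of each span has a 1/4-net of at most 9^s points, and there are at most m^s spans. Since (9m)^s ≤ e^{ps′}, the union bound succeeds. Passing from the net to the sphere costs a factor 2, which proves (iii).

*Step 3: a witness.* Properties (i)–(iii) survive a reversal of all signs. So we may also assume that (1 − 1/(600p)) tr R ≤ 0. Put

$$M_0=I/50+R,\qquad Y=I-R/(12p).$$

By (ii),

(A.2) $$\operatorname{tr}(YM_0)\le |\Omega|\,(1/50-1/24)<0 .$$

By (iii), zᵀYz ≥ 0 whenever z lies in the span of s rows of J.

*Step 4: the sparse matrix.* For x₀ ∈ ℝ^Ω and x₁, …, x_L ∈ ℝ^N, put E = Σ_i ‖x_i − F_i x_{i−1}‖². Let A₀ be the matrix of the form

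$$\mathcal Q=\|x_0\|^2/50+\sum_a\varepsilon_a (x_L)_a^2+202\,L\,E .$$

Since ‖F_i x‖ = ‖x‖, only consecutive layers are coupled, and the degrees lie between 1 and 4.

The error e_i = x_i − F_i ⋯ F₁x₀ satisfies ‖e_i‖² ≤ LE. So the middle term of 𝒬 differs from x₀ᵀRx₀ by at most

$$2\|x_0\|\|e_L\|+\|e_L\|^2\le \|x_0\|^2/200+201\,LE .$$

By (i), 𝒬 ≥ ‖x₀‖²/200 + LE. Also Σ‖x_i‖² ≤ 2(L+1)(‖x₀‖² + LE). Hence λ_min(A₀) ≥ 1/(400(L+1)), while ‖A₀‖ = O(L).

Finally, JᵀA₀J = M₀. A splitting of A₀ of width at most s would write M₀ as a sum of matrices zzᵀ, each z lying in the span of s rows of J. Then tr(YM₀) ≥ 0, contradicting (A.2). ∎

**Lemma A.2** (Wiring): Let A₀ be a scalar SPD matrix with condition number κ₀ and degrees at most 4. Suppose that its graph has a model in G of size at most ℓ, degree at most Δ (with Δ ≥ 1) and load b. Then some SPD matrix A on G has at most b unknowns per vertex, condition number O(Δℓ²κ₀²), and w(A) ≥ w(A₀)/b.

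**Proof:** Let α and β be the extreme eigenvalues of A₀ = (c_{aa′}). For each v ∈ T_a, place a copy z_{a,v} of the unknown a at v. Choose one copy as the root x_a.

In the form of A₀, let each diagonal term use the root. Let each off-diagonal term use two copies at equal or adjacent vertices. Add the penalty

$$37\,\ell\,(\beta^2/\alpha)\sum_a E_a,\qquad E_a=\sum_{uv\in E(T_a)}(z_{a,u}-z_{a,v})^2 .$$

This defines a form 𝒬 on G.

Put e_a = (ℓE_a)^{1/2}. Every copy of a is within e_a of x_a. So the unpenalized part differs from xᵀA₀x by at most

$$4\beta\,(2\|x\|\|e\|+\|e\|^2)\le \tfrac{\alpha}{2}\|x\|^2+36\,\tfrac{\beta^2}{\alpha}\|e\|^2 .$$

Therefore 𝒬 ≥ (α/2)(‖x‖² + ‖e‖²) ≥ α‖z‖²/(4ℓ). The norm of 𝒬 is O(Δℓβ²/α), which gives the condition number. Each unused vertex receives one uncoupled unknown whose weight lies in the same spectral interval.

Now set all copies of each a equal, and set the uncoupled unknowns to zero. This turns 𝒬 into the form of A₀. It turns a splitting of width w into one of width at most bw. ∎

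**Proof of Theorem 5.1:**

*First upper bound.* Run Table 1. Lemma 4.3 ensures that Lemma 4.1 applies at each step.

By (4.1), a vertex is marked with probability at most P₀/ℓ, and 𝔼|Y| ≤ P₀k. So a draw is accepted with probability at least 1/2. Over h levels,

$$\Pr(z\in D)\le 2hP_0/\ell=1/(6\kappa).$$

Every vertex outside D ends in some set Y. Give each recursive call the bag formed by its own Y and those of its ancestors. These bags form a tree decomposition of G − D, so t(G − D) ≤ 2hP₀k. Lemma 3.3 and (4.2) give w(A) ≤ P · S(G, Pκ).

*Second upper bound.* Put r = ⌈(40qhκ)^{1/2}⌉ and ℓ = 4Br, and take k from (4.2). On a component H, apply Lemma 4.1 with W = V(H). Remove Y = {z : y_z ≥ 1/ℓ} by Lemma 3.2, at the cost |Y| ≤ kℓ.

On H − Y we have x_z < 1/(2r). So each g_i = ⌊r f_i⌋ changes by at most 1 along edges. Apply Lemma 3.4 to g₁, …, g_q in turn. Each resulting principal submatrix lives on a set where all f_i vary by at most 1. That set has at most 0.997|H| vertices.

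Recurse on its components. There are at most qh smooth cuts along any branch, so (3.4) keeps all matrices SPD. Hence w(A) ≤ hkℓ ≤ P√κ · S(G, P√κ).

*Lower bound.* Put ℓ₀ = √κ/P and k₀ = S(G, ℓ₀). If k₀ ≤ P there is nothing to prove. Otherwise take a connected H with t(H) = k₀ and |H| ≤ ℓ₀k₀. Put P₁ = 3C₀P₀.

Suppose that H has no (P₁ℓ₀, k₀/P₁)-routing on any W. By (4.1), every W then has a cut as in (F1) of size at most 2P₀k₀/P₁. This gives t(H) ≤ 2k₀/3, a contradiction.

So such a routing exists. Apply Lemmas A.1, 4.2 and A.2 with k = k₀/P₁, which is large enough when C is large. We obtain a matrix with O(log n) unknowns per vertex. Its condition number is O(P₁²ℓ₀² log⁴n), and its width is at least a constant times k₀/(P₁ log⁹n). For large C, the first is at most κ and the second is at least k₀/P. ∎

**Proof of Theorem 5.2:**

Assume 2, with δ < 1. Recursive separation gives t(H) ≤ C′|H|^{1−δ} throughout the class. If |H| ≤ ℓt(H), this implies t(H) ≤ (C′ℓ)^{1/δ}. Theorem 5.1 now gives 1.

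Assume 1, with C ≥ 1, and put δ = 1/(10C). Apply (F3) with ℓ = ⌈n^δ⌉ and h = ⌈n^{1/4}⌉, and suppose that the minor exists.

The graph of Lemma A.1 with k = h is a subgraph of K_h. In each branch set, keep only the at most four shortest paths from its center to the edges that are needed. This gives a model of load 1, degree at most 8 and size O(ℓ log n).

Lemma A.2 then gives a scalar matrix with condition number at most n^{2δ+o(1)} and width at least n^{1/4−o(1)}. Since 2δC = 1/5, this contradicts 1 for large n. So the separator exists, and its size is O(n^{1−δ}). ∎

**Proof of Theorem 5.3:**

*Planar graphs.* On each component, let g be the distance from a root. Apply Lemma 3.4 with r = ⌈√(40κ)⌉. After contracting the earlier layers, a slab lies in a planar graph of radius at most r − 1. A planar graph of radius ρ has treewidth at most 3ρ + 1 [19]. Lemma 3.1 gives width at most 3r ≤ 22√κ.

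*Grids, upper bound.* Apply Lemma 3.4 to the d coordinates, with r = ⌈√(40dκ)⌉. This leaves boxes of side less than r. Lexicographic elimination shows that they have t ≤ r^{d−1}. Apply Lemma 3.1.

*Grids, lower bound.* Constants may depend on d, and we may assume that κ is large. In a box of side m, route between two vertices by correcting one coordinate at a time. This is a (dm, m^{d−1}/d)-routing. By Lemma 4.2, the graph of Lemma A.1 with k = m^{d−1}/d has a model of size O(m) and load O(log m).

It remains to reduce the load. Color the pairs (a, z) with z ∈ T_a so that distinct pairs whose vertices are within distance 2 get different colors. A greedy coloring uses b = O(log m) colors.

Replace every grid vertex u by a cell {1, …, b}^d. Let K(u, c) be the cross formed by the points of that cell with at most one coordinate different from c. Crosses of the same color in adjacent cells touch.

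- For d = 2, any two crosses of a cell meet, and each point lies in at most two.
- For d ≥ 3, the crosses are disjoint. For c < c′, join (c′, c, c, …, c) to (c′, c, c′, …, c′) by a monotone path with the first two coordinates fixed, and add its interior to K(u, c). These interiors avoid all crosses and each other. The sets of a cell are now disjoint, connected and pairwise touching, and have size O(b²).

Replace each pair (a, z) of color c by the union of the sets K(u, c) with u equal or adjacent to z. By the coloring, no set K(u, c) is used twice. The replacements of pairs at equal or adjacent vertices touch. We obtain a model of size O(mb²) in a box of side b(m + 2). Its load is 1 for d ≥ 3 and at most 2 for d = 2.

Lemma A.2 gives a matrix with condition number O(m² log⁸m) and width at least a constant times m^{d−1}/log⁸m. Taking m = ⌊√κ/log⁵κ⌋ proves (5.2). ∎
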